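# Mincost k-connected spanning subgraphs are NP-hard to approximate within 1.683 for large fixed k

Claude

*Autonomous unpublished manuscript*

## Abstract

Aazami, Cheriyan and Laekhanukit gave a bad example for the iterative rounding method, built from a central clique and a number of columns. We ask whether graphs of this kind can be difficult for every efficient algorithm. Let $\rho=1.683\ldots$ be the root in $(1,2)$ of $2-\rho=\exp(-\rho(\rho-1))$. We consider the minimum number of edges from a given list that make a $k$-connected graph $(k+1)$-connected. For every $\varepsilon>0$ and every sufficiently large fixed $k$, we prove that this number is NP-hard to approximate within $\rho-\varepsilon$. The same bound holds for digraphs. It also holds for undirected outconnectivity from a root, where a guarantee of 2 is known. Hence, unless P = NP, raising node connectivity by one is harder to approximate than raising edge connectivity by one.

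*Keywords:* approximation algorithms, hardness of approximation, graph connectivity, $k$-connected spanning subgraphs, connectivity augmentation

## 1. Introduction

Network design problems with edge-connectivity requirements are much better understood than their node-connectivity counterparts. Jain's iterative rounding method [11] gives a guarantee of 2 for a very general edge-connectivity problem. For raising the edge connectivity of an undirected graph by one, Traub and Zenklusen [18] achieve $1.5+\varepsilon$ with arbitrary costs, and Cecchetto, Traub and Zenklusen [6] achieve $1.393$ with unit costs.

In the *$k$-connectivity augmentation* problem, the input is a $k$-(node-)connected *base graph* $G_0=(V,E_0)$ and a set $F$ of *augmenting edges* with costs. The task is to find a cheapest $J\subseteq F$ such that $G_0+J$ is $(k+1)$-connected. This is a special case of the mincost $(k+1)$-connected spanning subgraph problem.

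Belgi and Nutov recently obtained guarantees of $17/3$ for augmentation [4] and $23$ for the spanning subgraph problem [5]; for digraphs their guarantees are $13/4$ and $12$. For undirected graphs with $|V|$ large in terms of $k$, guarantees of $6$ and $4+\varepsilon$ are known [7, 15]. If every missing edge is available at unit cost, augmentation can be solved exactly [19]. On the negative side, the lower bounds that we know of in the literature establish APX-hardness, see Kortsarz, Krauthgamer and Lee [13] and Gálvez et al. [10]. The much stronger bounds of [13, 14] concern requirements between selected nodes, and do not apply to spanning problems.

Aazami, Cheriyan and Laekhanukit [1], building on Ravi and Williamson [16], constructed an augmentation instance whose LP relaxation has an extreme point with all entries $O(1/\sqrt k)$. As a deficient set grows along a column of their graph, its neighbourhood absorbs other deficient sets, which are single nodes. Cheriyan and Végh [7] identified such *independent* pairs as the obstacle to iterative rounding. Other algorithms cope better with the example. Its central clique has a node that lies in no minimum node cut, so the rooted algorithm of Frank and Tardos [9] gives a guarantee of 2 on it, see [12]. How much of the difficulty remains when the algorithm is arbitrary?

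We show that absorption yields a hardness factor above $5/3$. Our columns absorb entire columns, and every augmenting edge can serve two columns at once. The columns are arranged by depth. A column advances by buying bundles of edges, and these edges are then available free of charge to columns at the preceding depth. In a yes-instance, every purchase serves both of its columns. In a no-instance, the free edges behave as if they were placed at random. A column can adjust its route to use them, but it then needs more bundles, and these in turn give other columns more free edges. The constant $\rho$ arises from balancing these effects.

The central clique and the idea of absorbing deficient sets come from [1, 16]. Our use of label cover follows Feige's partition systems [8]. We simulate directed paths by a matching between two cliques, as Lando and Nutov do [14]. The recursion in Appendix A.5 is a relative of Hammersley's process [2], although we use no result about that process.

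We use the following notation. We write $[L]=\{1,\dots,L\}$. For $S\subseteq V$, let $\Gamma(S)$ be the set of nodes outside $S$ that have a neighbour in $S$ in the base graph, and let $\xi(S)=V\setminus(S\cup\Gamma(S))$. A nonempty set $S$ is *deficient* if $|\Gamma(S)|=k$ and $\xi(S)\ne\emptyset$. An edge *covers* $S$ if it joins $S$ to $\xi(S)$. A graph is *$k$-outconnected* from a node $r^*$ if it has $k$ openly disjoint paths from $r^*$ to every other node. A digraph is *$k$-connected* if it has more than $k$ nodes and stays strongly connected whenever fewer than $k$ nodes are deleted.

Define $\rho\in(1,2)$ by
$$2-\rho=\exp(-\rho(\rho-1)).$$
With $x=\rho-1$, this reads $\sum_{j\ge3}x^{j-2}/j=1/2$, so there is exactly one root. Substitution gives $1.683<\rho<1.684$. We prove the following theorem.

**Theorem 1.1.** *For every $\varepsilon>0$ there is a $k_0$ such that, for every fixed $k\ge k_0$, each of the following problems is NP-hard to approximate within $\rho-\varepsilon$, even when all augmenting edges have unit cost:*

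1. *$k$-connectivity augmentation in undirected graphs;*
2. *$k$-connectivity augmentation in digraphs;*
3. *augmenting a $k$-connected undirected graph to be $(k+1)$-outconnected from a given root.*

In particular, the bound holds for the mincost $k$-connected spanning subgraph problem with costs in $\{0,1\}$, for every fixed $k>k_0$. For problem 3, the theorem and [9, 12] place the best guarantee valid for all $k$ between $\rho$ and $2$, unless P = NP.

## 2. The hard examples

We first describe a covering problem that makes no mention of connectivity. Sections 2.2 and 2.3 realize it exactly as an augmentation problem. Sections 2.4 and 2.5 show that it is hard to approximate.

### 2.1. Column systems

Table 1 lists the parameters. They will depend only on $\varepsilon$, and we take $q,h,M\ge2$.

| Parameter | Meaning |
|---|---|
| $q$ | number of rows in a window |
| $L=hq$ | number of rows per column |
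| $M$ | largest depth of a column |
| $t$ | bound on the average number of marked bundles per column (used only in the analysis) |
| $\delta$ | soundness of label cover |

Table 1: Parameters of the construction

A *column system* consists of the following data.

- **Columns.** Every column has rows $1,\dots,L$. It also has a *type*, which is a word $\sigma$ over $[L]$ of length at most $M$. The length of $\sigma$ is the *depth* of the column.
- **Links.** Every link $e$ has a positive integer cost $c_e$. It is *donated* by a column of some type $\sigma\ell$, where $\ell\in[L]$, and it is *received* by row $\ell$ of a column of type $\sigma$. At most one link joins any two columns.
- **Bundles.** The links donated by a column are partitioned into nonempty bundles. Each bundle is assigned to a row of the donating column.

Let $H$ be a set of links. A row of a column is *open* under $H$ if both of the following hold.

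- (a) $H$ contains an entire bundle assigned to the row. This is waived at depth $0$.
- (b) $H$ contains a link received by the row. This is waived at depth $M$.

A set $R\subseteq[L]$ is a *ladder* if it meets every *window* $\{s+1,\dots,s+q\}$, where $0\le s\le L-q$. We call $H$ *feasible* if the open rows of every column form a ladder. The goal is a feasible set of minimum cost.

### 2.2. The base graph

Fix a column system. We associate a digraph with each column $i$, and call its vertices *states*.

Start with the *spine* states $y_0,\dots,y_L$. For each row $\ell$, write $\ell^-=\max\{0,\ell-q\}$ and introduce a *gate* $g_\ell$. At depth $0$ we set $g_\ell=y_{\ell^-}$, and at depth $M$ we set $g_\ell=y_\ell$. At every other depth, $g_\ell$ is a new state.

For each bundle assigned to row $\ell$, add a directed path from $y_{\ell^-}$ to $g_\ell$. This path has one arc per link of the bundle, and its interior states are new. For each link received by row $\ell$, add an arc from $g_\ell$ to $y_\ell$.

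Every link $e$ is now an arc in both of its columns. Let $\mathrm{hd}_i(e)$ be its head in column $i$. We call the states introduced so far *major*. Finally, in each of the two columns, subdivide the arc of $e$ into a path of $c_e$ arcs, using $c_e-1$ new *minor* states.

We order the states of a column by the transitive closure of these relations:

- $y_0<y_1<\dots<y_L$;
- $y_0$ lies below every other state;
- the minor states of a link $e$ lie below $\mathrm{hd}_i(e)$.

On the path of $e$, only the last state $p$ satisfies $p\ge\mathrm{hd}_i(e)$. An *ideal* is a nonempty downward-closed set of states. It is *proper* if it does not contain $y_{L-q+1}$.

We replace each state $p$ by a nonempty set $X_p$ of nodes, one of which is *designated*. For a set $I$ of states, put $X(I)=\bigcup_{p\in I}X_p$. Let $K_i$ be the set of all nodes of column $i$. For a link $e$ at $i$, let
$$K^+_{i,e}=\bigcup_{p\ge \mathrm{hd}_i(e)}X_p,\qquad K^-_{i,e}=K_i\setminus K^+_{i,e}.$$
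A minor state gets one node. For a major state $p$ of column $i$ we require
$$|X_p|=1+\sum_{e:\ \mathrm{hd}_i(e)=p}\bigl(|K^-_{j,e}|-(c_e-1)\bigr),\tag{1}$$
where $j$ denotes the other column of $e$. Each summand is positive, because $K^-_{j,e}$ contains the $c_e-1$ minor nodes of $e$ in column $j$, as well as that column's set $X_{y_0}$.

Equation (1) makes the sizes in two linked columns depend on each other. The types are there to prevent a circular dependence.

**Claim 2.1.** *Equation (1) determines the sizes uniquely. If every column has at most $\Delta$ states and at most $\Delta$ links, then the sizes are bounded by a function of $L$, $M$ and $\Delta$.*

The proofs of all claims appear in the Appendix.

Let $\kappa_i=|K_i|+\sum_e|K^+_{j,e}|$, where $e$ ranges over the links at $i$ and $j$ is again the other column of $e$. Take any integer $k>2\max_i\kappa_i$. The base graph $G_0$ has the following parts.

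- **Columns.** Each $K_i$ is a clique.
- **Central clique.** A further clique $C_*$ is the disjoint union of a node $r^*$, a node $z_p$ for each major state $p$ of each column, and a set $P_i$ of $k-\kappa_i$ nodes for each column $i$.
- **Edges to the central clique.** Join $P_i$ completely to $K_i$. Join $z_p$ to all of $X_{p'}$ for every $p'\ge p$ in the column of $p$. In every column, join $r^*$ to all of $X_{p'}$ for every $p'\ge y_{L-q+1}$.
- **Edges between columns.** Let $e$ be a link of cost $c$ between columns $i$ and $j$. Join $K^+_{i,e}$ completely to $K_j$, and join $K^+_{j,e}$ completely to $K_i$. Let $p_0,\dots,p_c$ be the path of $e$ in $i$, with designated nodes $d_0,\dots,d_c$. Define $p'_s$ and $d'_s$ in $j$ in the same way. Add the matching edges $d_sd'_{c-s}$ for $s=1,\dots,c-1$.

**Claim 2.2.** *Let $S$ be a nonempty set of nodes disjoint from $C_*$. Then $|\Gamma(S)|\ge k$. Equality holds exactly when $S=X(I)$ for a proper ideal $I$ of some column, and in that case $r^*\in\xi(S)$. In particular, $G_0$ is $k$-connected.*

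### 2.3. Augmenting edges

In the notation above, a link $e$ of cost $c$ contributes the $c$ augmenting edges
$$d_s\,d'_{c-1-s},\qquad s=0,\dots,c-1.$$
None of these belongs to $G_0$. The edge $d_sd'_{c-1-s}$ *represents* the arc $p_sp_{s+1}$ in column $i$, and the arc $p'_{c-1-s}p'_{c-s}$ in column $j$. Let $F$ be the set of all augmenting edges. For $J\subseteq F$, let $H(J)$ be the set of links all of whose edges belong to $J$.

**Claim 2.3.** *The following are equivalent for $J\subseteq F$:*

- *(i) $G_0+J$ is $(k+1)$-connected;*
- *(ii) $J$ covers $X(I)$ for every proper ideal $I$ of every column;*
- *(iii) $H(J)$ is feasible.*

Thus the minimum size of an augmenting set equals the minimum cost in the column system.

For the directed problem, form $\vec G_0$ by replacing every edge of $G_0$ by two opposite arcs. Then add all missing arcs from $C_*$ to the columns of even depth, and all missing arcs from the columns of odd depth to $C_*$. Every augmenting edge has one end at even depth and one at odd depth. Direct it from the even end to the odd end, and let $\vec J$ be the directed version of $J$.

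**Claim 2.4.** *The digraph $\vec G_0$ is $k$-connected. The conditions of Claim 2.3 hold if and only if $\vec G_0+\vec J$ is $(k+1)$-connected. They also hold if and only if $G_0+J$ is $(k+1)$-outconnected from $r^*$.*

### 2.4. One column with randomly placed links

Suppose that the rows in $T\subseteq[L]$ receive links that have already been paid for. If a bundle costs $\lambda$ and a received link costs $1$, then the cheapest ladder costs
$$\Phi_\lambda(T)=\min\{\lambda|R|+|R\setminus T| : R\text{ is a ladder}\}.$$
We use $\lambda=0$ and $\lambda=1$. Both functions are nonincreasing in $T$ and take values in $[0,2L]$.

**Claim 2.5.** *For every $\eta>0$ there are integers $q,h\ge2$ and $0\le t\le2h$ with the following property. If $T$ contains the rows of $[L]$ independently, each with probability at most $t/L$, then*
$$\mathbb E\,\Phi_1(T)\ge(\rho-\eta)h\qquad\text{and}\qquad t+\mathbb E\,\Phi_0(T)\ge(\rho-\eta)h.$$

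The first inequality will handle columns that buy at most $t$ bundles on average. The second will handle columns that buy more.

### 2.5. Column systems from label cover

A *label cover* instance consists of a bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. Labelings $\alpha:U\to\Sigma$ and $\beta:W\to\Sigma'$ *satisfy* $uw$ if $\pi_{uw}(\alpha(u))=\beta(w)$. The *value* is the largest fraction of edges that can be satisfied together. We use the following standard consequence of the PCP theorem [3] and parallel repetition [17]; see [8] for the regular form.

**Theorem 2.6.** *For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ and positive integers $d_U,d_W$ such that it is NP-hard to distinguish value $1$ from value at most $\delta$, on instances in which all vertices of $U$ have degree $d_U$ and all vertices of $W$ have degree $d_W$.*

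Fix such an instance. Split $[L]$ into $h$ *blocks* of $q$ consecutive rows. Put $N=q|\Sigma|$ and fix a bijection $\iota:\mathbb Z_q\times\Sigma\to\mathbb Z_N$. For a row $r$ we write $\iota(r,a)$ for $\iota(r\bmod q,a)$.

**Columns.** We define the set $\mathcal C_\sigma$ of columns of type $\sigma$ by decreasing depth. Different types get disjoint sets of columns. At depth $M$ there is one column of type $\sigma$ for each pair $(u,x)\in U\times\mathbb Z_N$. At smaller depths there is one for each tuple
$$j=\bigl(u,\ x,\ w,\ f,\ (i_1,b_1),\dots,(i_L,b_L)\bigr)\tag{2}$$
such that:

- $uw$ is an edge of the label cover instance, and $x\in\mathbb Z_N$;
- $f$ is a function from $\Sigma'$ to $\mathbb Z_q$;
- each $b_\ell$ is a block;
- each $i_\ell$ belongs to $\mathcal C_{\sigma\ell}$, and its first coordinate $u(i_\ell)$ is a neighbour of $w$.

For a column $i$ and $x'\in\mathbb Z_N$, let $i+x'$ be the column of the same type obtained by adding $x'$ to the second coordinate.

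**Links.** Consider a column $j$ as in (2) and a row $\ell$. For every $r\in b_\ell$ and every $a\in\Sigma$ with
$$f\bigl(\pi_{u(i_\ell)w}(a)\bigr)\equiv\ell\pmod q,\tag{3}$$
row $\ell$ of $j$ receives a link from the column $i=i_\ell+\iota(r,a)$. We put this link into the bundle $B(i,r,a)$, which is assigned to row $r$ of $i$. Distinct pairs $(r,a)\in b_\ell\times\Sigma$ give distinct columns $i$, so at most one link joins any two columns.

**Costs.** Let $n_m$ be the number of columns of depth $m$. A link received at depth $m$ costs $n_0/n_m$.

**Claim 2.7.** *This defines a column system with $O(|U|)$ columns. The link costs and the number of links at a column are bounded in terms of $q,h,M,\delta$. Every bundle of a column of depth $m\ge1$ has total cost $n_0/n_m$. If the label cover instance has value $1$, then there is a feasible set of cost $Mhn_0$.*

**Claim 2.8.** *Let $q,h,t$ be given by Claim 2.5 for $\eta$, and let $\delta=\eta/(4L^3)$. If the label cover instance has value at most $\delta$, then every feasible set costs at least $(M-1)(\rho-2\eta)hn_0$.*

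**Proof of Theorem 1.1.** Choose $\eta$ and $M$ with $(1-1/M)(\rho-2\eta)>\rho-\varepsilon$, and then choose $q,h,t,\delta$ as in Claim 2.8. By Claims 2.7 and 2.1, the numbers $\kappa_i$ are bounded in terms of $\varepsilon$ alone. Let $k_0$ exceed twice this bound. For every fixed $k\ge k_0$, we can construct $G_0$, $\vec G_0$ and $F$ in polynomial time.

By Claims 2.3 and 2.4, all three problems have the same optimum as the column system. Feasibility can be tested in polynomial time, and by Claim 2.7 an infeasible system cannot come from an instance of value $1$. On feasible systems, Claims 2.7 and 2.8 show that a $(\rho-\varepsilon)$-approximation distinguishes the two cases of Theorem 2.6. □

## 3. Conclusions

Columns that absorb one another make node-connectivity augmentation NP-hard to approximate within $1.683$, even with unit costs and a sufficiently large fixed $k$. Unless P = NP, the guarantees of [6, 18] for edge connectivity therefore cannot be extended to node connectivity for all $k$.

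Like the example of [1], our instances have a node that lies in no minimum node cut, so they admit a guarantee of 2. We do not determine where between $\rho$ and $2$ the threshold for such instances lies. Our constant $k_0$ is very large, and the construction gives no information about small values of $k$.

## Appendix A. Proofs of claims

### Appendix A.1. Proof of Claim 2.1

We give each state a *key*, which is a word over $[L]\cup\{\infty\}$. In a column of type $\sigma$ and depth less than $M$, the state $y_\ell$ has key $\sigma\ell\infty$ for $\ell\ge1$, and all other states have key $\sigma$. In a column of type $\sigma$ and depth $M$, all states have key $\sigma$. We compare keys lexicographically, placing a word before its extensions.

Consider a link $e$ donated by a column $i$ of type $\sigma\ell$ to a column $j$ of type $\sigma$.

- The state $\mathrm{hd}_j(e)=y_\ell$ has key $\sigma\ell\infty$. Every state of $i$ has a smaller key, namely $\sigma\ell$ or $\sigma\ell\ell'\infty$ with $\ell'\in[L]$.
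- The state $\mathrm{hd}_i(e)$ has key $\sigma\ell$. Every state contributing to $K^-_{j,e}$ has a smaller key, namely $\sigma$ or $\sigma\ell'\infty$ with $\ell'<\ell$.

Hence the right side of (1) involves only states whose keys are smaller than that of $p$, and the sizes can be computed in order of keys. If all states with smaller keys have size at most $s$, then $|X_p|\le1+\Delta^2s$. The number of keys is bounded in terms of $L$ and $M$. □

### Appendix A.2. Proof of Claim 2.2

If $S$ meets two columns $i$ and $j$, then $|\Gamma(S)|\ge|P_i|+|P_j|>k$. So assume $S\subseteq K_i$. For a link $e$ at $i$, let $j$ denote its other column. Put
$$Q=P_i\cup\bigcup_eK^+_{j,e},$$
so that $|K_i|+|Q|=k$.

For each state $p$ of $i$, define a set $Z_p$ of nodes outside $K_i$.

- If $p$ is minor, then $Z_p$ consists of the matching partner of its node.
- If $p$ is major, then $Z_p$ contains $z_p$. For each link $e$ with $\mathrm{hd}_i(e)=p$, it also contains the nodes of $K^-_{j,e}$ other than the minor nodes of $e$. It contains nothing else.

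By (1), $|Z_p|=|X_p|$ for every $p$. Different links at $i$ lead to different columns, so the sets $Z_p$, $Q$ and $\{r^*\}$ are pairwise disjoint.

We claim that the neighbours outside $K_i$ of a node of $X_p$ are the nodes of
$$Q\cup\bigcup_{p'\le p}Z_{p'},$$
together with $r^*$ if $p\ge y_{L-q+1}$. Within $C_*$ this holds by construction. Now consider the column $j$ joined to $i$ by a link $e$.

If $p\ge\mathrm{hd}_i(e)$, then the node is adjacent to all of $K_j$. The displayed set also contains all of $K_j$, because the minor states of $e$ lie below $\mathrm{hd}_i(e)$. If $p\not\ge\mathrm{hd}_i(e)$, then the node's neighbours in $K_j$ are the nodes of $K^+_{j,e}$, plus its matching partner when $p$ is a minor state of $e$. This again agrees with the displayed set.

Let $I$ be the ideal generated by the states $p$ with $X_p\cap S\neq\emptyset$. Then $S\subseteq X(I)$. Since $K_i$ is a clique,
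$$|\Gamma(S)|=k+|X(I)|-|S|+\begin{cases}0&\text{if $I$ is proper,}\\1&\text{otherwise.}\end{cases}$$
This gives the inequality and its equality case. If $I$ is proper, then $r^*$ has no neighbour in $X(I)$.

Finally, $G_0$ has at least $k+2$ nodes: those of $K_i\cup Q$, together with $z_{y_0}$ and $r^*$. If $G_0-Y$ is disconnected, then one of its components $S$ misses the clique $C_*$. Hence $|Y|\ge|\Gamma(S)|\ge k$. □

### Appendix A.3. Proof of Claim 2.3

Suppose that $G_0+J-Y$ is disconnected, where $|Y|\le k$. Some component $S$ misses $C_*$ and has $\Gamma(S)\subseteq Y$. By Claim 2.2, $S=X(I)$ for a proper ideal $I$, and $Y=\Gamma(S)$. Thus $J$ does not cover $X(I)$. Conversely, if $I$ is proper and $X(I)$ is uncovered, then the $k$ nodes of $\Gamma(X(I))$ separate it from $r^*$. So (i) and (ii) are equivalent.

Next, let $I$ be an ideal of column $i$, and consider the edge $d_sd'_{c-1-s}$ of a link $e$ at $i$. The neighbours of $d'_{c-1-s}$ in $K_i$ are the nodes of $K^+_{i,e}$, together with $d_{s+1}$ if $s<c-1$. Since $p_{s+1}\le\mathrm{hd}_i(e)$, the node $d'_{c-1-s}$ lies in $\Gamma(X(I))$ exactly when $p_{s+1}\in I$. Therefore *an augmenting edge covers $X(I)$ if and only if it represents an arc that leaves $I$*.

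Call an arc *bought* if its edge is in $J$. By construction, a bought path between spine states that has no interior spine state goes from $y_{\ell^-}$ to $y_\ell$ for some row $\ell$. Such a path exists exactly when row $\ell$ is open under $H(J)$.

Assume (iii), and let $I$ be a proper ideal. Let $s\le L-q$ be the largest index with $y_s\in I$. Some row $\ell\in\{s+1,\dots,s+q\}$ is open. Its bought path starts at $y_{\ell^-}\in I$ and ends at $y_\ell\notin I$, so one of its arcs leaves $I$. This proves (ii).

Now assume that a window $\{s+1,\dots,s+q\}$ of some column has no open row. Let $I_0$ be the set of states reachable from $\{y_0,\dots,y_s\}$ along bought arcs. It contains no spine state of index greater than $s$, since the first such state on a bought path would give an open row in the window. Hence the ideal $I$ generated by $I_0$ is proper.

No bought arc leaves $I_0$. Each state in $I\setminus I_0$ is a minor state of a link whose head is in $I$. The only arc out of such a state ends at another minor state of that link or at its head, and so it stays in $I$. Thus $X(I)$ is uncovered, and (ii) fails. □

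### Appendix A.4. Proof of Claim 2.4

A $(k+1)$-connected graph is $(k+1)$-outconnected from every node. If (ii) fails, then $k$ nodes separate some $X(I)$ from $r^*$. This proves the statement on outconnectivity.

Suppose that $|Y|\le k$ and that $\vec G_0+\vec J-Y$ is not strongly connected. Partition its nodes into nonempty sets $A$ and $B$ with no arc from $A$ to $B$. No edge of $G_0$ joins these sets, so one of them, say $S$, misses $C_*$. By Claim 2.2, we have $S=X(I)$ for a proper ideal $I$, the set $Y=\Gamma(S)$ has size $k$, and the other part contains $r^*$. Taking $J=\emptyset$ shows that $\vec G_0$ is $k$-connected.

If $S=A$, then its column has even depth, as otherwise there would be an arc from $S$ to $r^*$. Every augmenting edge covering $S$ is then directed from $A$ to $B$. If $S=B$, then its column has odd depth, and again every such edge is directed from $A$ to $B$. In both cases $J$ does not cover $S$.

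Conversely, suppose that $J$ does not cover $S=X(I)$, where $I$ is proper. At even depth there is no arc from $S$ to $\xi(S)$, and at odd depth there is no arc from $\xi(S)$ to $S$. Hence $\vec G_0+\vec J$ is not $(k+1)$-connected. □

### Appendix A.5. Proof of Claim 2.5

Put $\nu=\rho(\rho-1)<2$. By the definition of $\rho$ we have $1-\mathrm e^{-\nu}=\rho-1$, and therefore
$$\frac{\nu}{\mathrm e^{\nu}-1}=\rho-\nu,\qquad \frac1{1-\mathrm e^{-\nu}}-\frac1\nu=\frac1\rho.\tag{4}$$

We first study a continuous problem. Let $\Pi$ be a Poisson process of rate $\nu$ on $(0,\infty)$. A *walk* starts at $0$ and moves to the right in steps of length at most $1$. A step costs $\lambda$ if it lands on a point of $\Pi$, and $\lambda+1$ otherwise. Let $\phi_\lambda(\Lambda)$ be the least cost of a walk that ends at or beyond $\Lambda$.

**The case $\lambda=0$.** Suppose that two consecutive points of $\Pi$ in $[0,\Lambda]$ are at distance $g$. Every such walk lands strictly between them at least $\lceil g\rceil-1$ times. The gaps of $\Pi$ are independent exponential variables, and
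$$\mathbb E(\lceil g\rceil-1)=\sum_{m\ge1}\mathrm e^{-\nu m}=\frac1{\mathrm e^\nu-1}.$$
The strong law of large numbers, Fatou's lemma and (4) give
$$\liminf_{\Lambda\to\infty}\frac{\mathbb E\,\phi_0(\Lambda)}{\Lambda}\ge\rho-\nu.\tag{5}$$

**The case $\lambda=1$.** Choose $D_0\in[0,1]$, independently of $\Pi$, with
$$\Pr[D_0>z]=\psi(z):=\frac{1-\mathrm e^{-\nu(1-z)}}{1-\mathrm e^{-\nu}},\qquad 0\le z\le1.$$
Set $Y_{-1}=-D_0$ and $Y_0=0$. For $n\ge0$, let $Y_{n+1}$ be the last point of $\Pi$ in the interval $(Y_{n-1}+1,\,Y_n+1]$. If there is no such point, let $Y_{n+1}=Y_{n-1}+1$. By induction, $D_n=Y_n-Y_{n-1}$ lies in $[0,1]$.

A walk of cost $n$ ends at or before $Y_n$. Indeed, argue by induction and consider the last step of a walk of cost $n+1$. If this step costs $2$, then the walk ends at or before $Y_{n-1}+1$. If it costs $1$, then the walk ends at a point of $\Pi$ no larger than $Y_n+1$. Either position is at most $Y_{n+1}$.

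The intervals inspected by the recursion are consecutive and disjoint, and each is determined by $D_0$ and the part of $\Pi$ to its left. By the strong Markov property of $\Pi$, the conditional law of $D_{n+1}$ given the past is that of
$$1-\min\{D_n,E\},$$
where $E$ is an independent exponential variable of rate $\nu$. If $D_n$ has the law of $D_0$, then
$$\Pr[D_{n+1}\ge z]=1-\psi(1-z)\,\mathrm e^{-\nu(1-z)}=\psi(z).$$
So $(D_n)$ is a stationary Markov chain. By (4), $\mathbb E D_n=\int_0^1\psi(z)\,dz=1/\rho$.

By Birkhoff's ergodic theorem, $Y_n/n$ converges almost surely to a random variable $\bar D$ with mean $1/\rho$. For $n=\phi_1(\Lambda)$ we have $n\ge\Lambda$ and $Y_n\ge\Lambda$. Hence $\liminf_\Lambda\phi_1(\Lambda)/\Lambda\ge1/\bar D$ almost surely. Fatou's lemma and Jensen's inequality now give
$$\liminf_{\Lambda\to\infty}\frac{\mathbb E\,\phi_1(\Lambda)}{\Lambda}\ge\mathbb E\,\frac1{\bar D}\ge\rho.\tag{6}$$

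**Returning to rows.** Let
$$\omega=1-\mathrm e^{-\nu/(q+1)},\qquad t=\lfloor\omega L\rfloor,\qquad \Lambda=\frac{L-q}{q+1}.$$
Then $t\le\nu h\le2h$. Since $\Phi_\lambda$ is nonincreasing, it suffices to treat the case in which every row belongs to $T$ with probability exactly $\omega$. Give row $\ell$ the cell $\bigl(\frac{\ell-1}{q+1},\frac{\ell}{q+1}\bigr]$, and let $T$ consist of the rows whose cells meet $\Pi$.

Let $R$ be a ladder. Its first row is at most $q$, its consecutive rows differ by at most $q$, and its last row exceeds $L-q$. Pick one point in the cell of each row of $R$, using a point of $\Pi$ whenever possible. These points form a walk of cost $\lambda|R|+|R\setminus T|$ that ends beyond $\Lambda$. Thus $\Phi_\lambda(T)\ge\phi_\lambda(\Lambda)$.

For fixed $q$ and $h\to\infty$, we have $\Lambda/h\to q/(q+1)$ and $t/h\to\omega q$. As $q\to\infty$, these two limits tend to $1$ and $\nu$, respectively. By (5) and (6), the claim holds if we first take $q$ large and then take $h$ large. □

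### Appendix A.6. Proof of Claim 2.7

A *class* is the set of all columns with a given type and a given first coordinate $u$. By regularity and downward induction on the depth, all classes of the same depth have the same size. This size depends only on the parameters. Hence each $n_m$ is a constant multiple of $|U|$.

It follows that a uniformly random column (2) of type $\sigma$ can be generated as follows. Choose a uniform edge $uw$. Then choose $x$, $f$ and the $L$ pairs $(i_\ell,b_\ell)$ independently, with $x$ and $f$ uniform. For the $\ell$th pair, choose a uniform neighbour of $w$, a uniform column $i_\ell$ in the corresponding class of type $\sigma\ell$, and a uniform block $b_\ell$. By regularity, $i_\ell$ is uniform on $\mathcal C_{\sigma\ell}$.

Let $\sigma$ have length $m$, and fix $i\in\mathcal C_{\sigma\ell}$, a row $r$ and a label $a$. The bundle $B(i,r,a)$ has a link to the random column exactly when $i_\ell=i-\iota(r,a)$, the block $b_\ell$ contains $r$, and (3) holds. This has probability $1/(|\mathcal C_{\sigma\ell}|\,hq)$. Therefore
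$$|B(i,r,a)|=\frac{|\mathcal C_\sigma|}{L\,|\mathcal C_{\sigma\ell}|}=\frac{n_m}{n_{m+1}}.$$
So the ratios $n_m/n_{m+1}$, and hence the costs $n_0/n_m$, are positive integers depending only on the parameters. The bundle has total cost $n_0/n_{m+1}$. A column has at most $L|\Sigma|$ bundles and receives at most $LN$ links, so its number of links is bounded too.

Now let $\alpha,\beta$ satisfy every edge. Define the *phase* of a column $j$ as in (2) by $\theta(j)=f(\beta(w))$, and give phase $0$ to the columns of depth $M$. Note that $\theta(i+x')=\theta(i)$.

Let $H$ be the union of the bundles $B(i,r,\alpha(u(i)))$, over all columns $i$ of positive depth and all rows $r\equiv\theta(i)\pmod q$. Its cost is
$$\sum_{m=1}^Mn_m\,h\,\frac{n_0}{n_m}=Mhn_0.$$

In any column $j$, the rows $\ell\equiv\theta(j)\pmod q$ form a ladder. We check that they are open. Condition (a) holds by the definition of $H$. For (b), let $j$ have depth less than $M$, put $a=\alpha(u(i_\ell))$, and let $r$ be the row of $b_\ell$ congruent to $\theta(i_\ell)$. Then (3) holds, because $\pi_{u(i_\ell)w}(a)=\beta(w)$. So row $\ell$ receives a link of the bundle $B(i_\ell+\iota(r,a),r,a)$, and this bundle lies in $H$. □

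### Appendix A.7. Proof of Claim 2.8

Let $H$ be feasible, and let $R_j$ be the set of open rows of column $j$. We use the classes and the sampling procedure of Appendix A.6.

**Marking.** For each open row of each column of positive depth, select one bundle of that row that is contained in $H$. In each class $\mathcal K$ of positive depth, *mark* exactly
$$\min\Bigl\{\sum_{j\in\mathcal K}|R_j|,\ t|\mathcal K|\Bigr\}$$
of the selected bundles. A link is marked if its bundle is marked. Let $T_j$ be the set of rows of $j$ that receive a marked link.

Charge each marked link to the class that donates it, and each unmarked link of $H$ to the class that receives it. Every link of $H$ is charged once.

Let $\mathcal K$ be a class of depth $m$, where $1\le m\le M-1$. Its bundles and its received links each cost $n_0/n_m$. Every row in $R_j\setminus T_j$ receives an unmarked link of $H$. Taking expectations over a uniform $j\in\mathcal K$, the charge to $\mathcal K$ is at least $|\mathcal K|\,n_0/n_m$ times
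$$\min\{\mathbb E|R_j|,\,t\}+\mathbb E|R_j\setminus T_j|\ \ge\ \min\{\mathbb E\,\Phi_1(T_j),\ t+\mathbb E\,\Phi_0(T_j)\}.\tag{7}$$

**Lists of labels.** For a column $j$ as in (2), define
$$A_\ell=\{a\in\Sigma:\ B(i_\ell+\iota(r,a),r,a)\text{ is marked for some }r\in b_\ell\},\qquad A'_\ell=\pi_{u(i_\ell)w}(A_\ell).$$
By (3), row $\ell$ belongs to $T_j$ exactly when $\ell\bmod q\in f(A'_\ell)$.

The list $A_\ell$ depends only on the pair $(i_\ell,b_\ell)$. A marked bundle $B(i,r,a)$ contributes to exactly one such pair, namely the column $i-\iota(r,a)$ with the block of $r$. That column is in the same class as $i$. A class $\mathcal K'$ has $h|\mathcal K'|$ pairs and at most $t|\mathcal K'|$ marked bundles. Hence, for every value of $u(i_\ell)$,
$$\mathbb E\bigl[\,|A_\ell|\ \big|\ u(i_\ell)\bigr]\le t/h\le2.\tag{8}$$
Given $u(i_\ell)$, the list $A_\ell$ is independent of $u$ and $w$.

**Few columns have overlapping lists.** Call $j$ *bad* if two of its lists $A'_1,\dots,A'_L$ intersect. Take a uniform column of a fixed type, and fix $\ell\ne\ell'$. For $v\in U$, put
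$$\gamma_v(a)=\Pr[a\in A_\ell\mid u(i_\ell)=v],\qquad \gamma'_v(a)=\Pr[a\in A_{\ell'}\mid u(i_{\ell'})=v].$$
Let $w$ be uniform in $W$, and let $v,v'$ be independent uniform neighbours of $w$. By independence and the union bound,
$$\Pr[A'_\ell\cap A'_{\ell'}\ne\emptyset]\ \le\ \mathbb E_{w,v,v'}\sum_{a,a':\ \pi_{vw}(a)=\pi_{v'w}(a')}\gamma_v(a)\,\gamma'_{v'}(a').\tag{9}$$

By (8), each $\gamma_v$ and each $\gamma'_v$ has total mass at most $2$. We can therefore label the instance at random as follows, with independent choices at all vertices.

- Each $v\in U$ takes each label $a$ with probability at least $\gamma_v(a)/2$.
- Each $w\in W$ picks a uniform neighbour $v'$, then picks each $a'$ with probability at least $\gamma'_{v'}(a')/2$, and takes the label $\pi_{v'w}(a')$.

The expected fraction of satisfied edges is at least one quarter of the right side of (9). So that right side is at most $4\delta$. Summing over the pairs $\{\ell,\ell'\}$, at most a fraction $2L^2\delta$ of the columns of any type are bad.

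**Comparison with independent rows.** Return to a uniform column $j$ of the class $\mathcal K$. Choose fresh independent uniform functions $f_1,\dots,f_L:\Sigma'\to\mathbb Z_q$, and let
$$T'=\{\ell:\ \ell\bmod q\in f_\ell(A'_\ell)\}.$$
Given $w$, the rows belong to $T'$ independently. By (8), each does so with probability at most $t/(hq)=t/L$. Claim 2.5 therefore applies for each $w$, and its two bounds remain true after averaging over $w$.

Now condition on all coordinates of $j$ except $f$. This fixes the lists. If they are pairwise disjoint, then the restrictions of $f$ to them are independent, so $T_j$ and $T'$ have the same conditional law. Since $0\le\Phi_\lambda\le2L$, we get
$$\mathbb E\,\Phi_\lambda(T_j)\ \ge\ \mathbb E\,\Phi_\lambda(T')-2L\Pr[j\text{ is bad}]\qquad(\lambda=0,1).$$
Thus the right side of (7) is at least $(\rho-\eta)h-2L\Pr[j\text{ is bad}]$.

Summing over the classes of depth $m$, their total charge is at least
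$$n_0\bigl((\rho-\eta)h-4L^3\delta\bigr)\ \ge\ (\rho-2\eta)hn_0.$$
Adding these bounds for $m=1,\dots,M-1$ proves the claim. □
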